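# A short proof of the lower and upper bounds for centering with iterated conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-premise centering is the inference from the conditional events $A|H$ and $B|K$ to the iterated conditional $(B|K)|(A|H)$. For logically independent $A,B,H,K$, Sanfilippo, Pfeifer, Over and Gilio determined all coherent assessments on the two premises, their conjunction and the conclusion, and hence the best bounds on the conclusion. We prove their theorem directly from the betting definition of coherence. Necessity follows from one single bet and three identities among gains. Sufficiency follows from the same single bet and one weighted average. No previous result on coherence is used, and the case $P(A|H)=0$ needs no separate argument. In place of logical independence, we only assume that each of the four combinations of truth values of $A$ and $B$ is compatible with $HK$. Finally, we show that this assumption is also necessary for the description of the coherent assessments to hold.

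## 1. Introduction

In the tradition of de Finetti [2], a conditional *if $H$ then $A$* is represented by the conditional event $A|H$, whose probability is the price of a bet that is called off when $H$ is false. Conditionals can themselves be joined and nested. For instance, someone who accepts

> The match is cancelled if it rains, and the road is closed if it snows

may go on to accept

> If the match is cancelled if it rains, then the road is closed if it snows.

Building on work of McGee [8] and Kaufmann [7], Gilio and Sanfilippo [3, 4] represent such sentences by the conditional random quantities $(A|H)\wedge(B|K)$ and $(B|K)|(A|H)$. The inference to the latter is called *one-premise centering* when it starts from the conjunction, and *two-premise centering* when it starts from $A|H$ and $B|K$ separately.

The main theorem of Sanfilippo, Pfeifer, Over and Gilio [11, Theorem 3] describes, for logically independent $A,B,H,K$, all coherent assessments $(x,y,z,\mu)$ on

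$$
\mathcal F=\{A|H,\;B|K,\;(A|H)\wedge(B|K),\;(B|K)|(A|H)\}.
$$

The propagation rule for two-premise centering [11, Theorem 4] follows from it. Their proof rests on three earlier results:

- the theorem that the Fréchet–Hoeffding bounds characterize the coherent previsions of the conjunction [4, Theorem 7];
- the product formula $z=x\mu$ [3];
- a recursive characterization of coherence [1, Theorem 3], applied for $x=0$ to a table of nine constituents and a linear system in eight unknowns.

The argument is then repeated for $H=K=\Omega$. Later work has extended the results on conjunctions to any number of conditional events [5, 6] and has analyzed further iterated conditionals [9, 10].

We give a proof that invokes none of these three results, and we are not aware of an earlier one that does without them. It has two ingredients. First, the gain from a bet on the iterated conditional factorizes, so that its sign is evident for every value of $x$. Second, we divide the verification of coherence according to the subfamily on which the bets are placed, rather than according to whether $x=0$. One distribution on four constituents then handles every subfamily except the one consisting of the iterated conditional alone, for which two values of the gain suffice. The ideas taken from earlier work are identified in Remark 1.

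The paper proceeds as follows. Section 2 fixes the notation and the notion of coherence. Section 3 recalls conjoined and iterated conditionals and computes their gains. Section 4 proves the theorem and the propagation rule, and then determines which logical dependencies the theorem allows. Section 5 concludes.

## 2. Some preliminaries

### 2.1. Events and conditional events

An event and its indicator share one symbol. We write $AB$, $A\vee B$ and $\bar A$ for conjunction, disjunction and negation, $A\subseteq B$ for logical implication, and $\Omega$ and $\emptyset$ for the sure and the impossible event. Events are *logically independent* if every combination of their truth values is possible.

If $H\ne\emptyset$ and $P(A|H)=x$, the conditional event $A|H$ is identified with the random quantity $AH+x\bar H$. Its negation is $\bar A|H=1-A|H$.

### 2.2. Coherent prevision assessments

Let $V_1,\dots,V_n$ be random quantities with finitely many values, with conditioning events $E_1,\dots,E_n\neq\emptyset$ and assessed previsions $p_1,\dots,p_n$. The $i$-th bet is called off when $E_i$ is false, so its gain at unit stake is $G_i=E_i(V_i-p_i)$.

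**Definition 1** ([11, Appendix A.2]). The assessment $(p_1,\dots,p_n)$ is *coherent* if, for every nonempty $J\subseteq\{1,\dots,n\}$ and all real stakes $s_i$, the values of $\sum_{i\in J}s_iG_i$ on $\bigvee_{i\in J}E_i$ are neither all positive nor all negative.

In particular, coherence of $P(A|H)=x$ requires $x\in[0,1]$, since otherwise $A-x$ is always positive or always negative. We therefore take $x=P(A|H)$ and $y=P(B|K)$ in $[0,1]$ from now on.

## 3. The elements of centering

We set

$$
X=AH+x\bar H,\qquad Y=BK+y\bar K,\qquad D=H\vee K .
$$

Both $X$ and $Y$ take their values in $[0,1]$.

### 3.1. Conjunction

**Definition 2** ([11, Definition 5]). The conjunction $Z=(A|H)\wedge(B|K)$ is the conditional random quantity $\min\{X,Y\}\,|\,D$. It equals $\min\{X,Y\}$ on $D$, and it equals its prevision $z$ on $\bar D$.

When $D$ is true, at least one of $X,Y$ is $0$ or $1$. Hence $Z=XY$ on $D$.

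### 3.2. Iterated conditioning

**Definition 3** ([11, Definition 6]). The iterated conditional $(B|K)|(A|H)$, with prevision $\mu$, is $W=Z+\mu(1-X)$.

Thus $W-\mu=X(Y-\mu)$ on $D$. The bet on $W$ is called off when both conditional events are void, or when the antecedent $X$ is zero. Its conditioning event is therefore

$$
L=D\wedge(X>0),
$$

which is $AH$ for $x=0$ and $AH\vee\bar HK$ for $x>0$. This is the event used in [11] for $x=0$, and in [10] for $K=\Omega$. For $x>0$ the conditioning event is left implicit in [11]; Remark 2 shows that any larger event, such as $D$ or $\Omega$, gives the same theorem.

### 3.3. The four gains

The conditioning events of the members of $\mathcal F$ are $H,K,D,L$, and their disjunction is $D$. On $D$, the gains at unit stake are

$$
G_1=X-x,\qquad G_2=Y-y,\qquad G_3=XY-z,\qquad G_4=X(Y-\mu). \tag{1}
$$

No indicator factors are needed, because each expression vanishes on the part of $D$ where its bet is called off.

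## 4. Lower and upper bounds for two-premise centering

We assume that

$$
AHBK,\quad AH\bar BK,\quad \bar AHBK,\quad \bar AH\bar BK\quad\text{are all possible.} \tag{2}
$$

This holds, in particular, when $A,B,H,K$ are logically independent.

### 4.1. The coherent assessments and the propagation rule

We first determine the coherent assessments on the whole family.

**Theorem 1.** *Let $A,B,H,K$ satisfy (2). An assessment $(x,y,z,\mu)$ on $\mathcal F$ is coherent if and only if*

$$
x,y,\mu\in[0,1],\qquad z=x\mu,\qquad x+y-1\le z\le y. \tag{3}
$$

*Proof. Necessity.* We already know that $x,y\in[0,1]$. On $L$ we have $X>0$ and $0\le Y\le1$, so $G_4$ would be positive throughout $L$ if $\mu<0$, and negative throughout $L$ if $\mu>1$. Hence $\mu\in[0,1]$. By (1), on $D$ we have

$$
\begin{aligned}
\mu G_1-G_3+G_4&=z-x\mu,\\
G_2-G_3&=(1-X)Y-(y-z),\\
G_3-G_1-G_2&=(1-X)(1-Y)-(1-x-y+z).
\end{aligned} \tag{4}
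$$

The first gain is constant, so it must be zero. Neither of the other two can be positive throughout $D$. Since $(1-X)Y$ and $(1-X)(1-Y)$ are nonnegative, this forces $y-z\ge0$ and $1-x-y+z\ge0$.

*Sufficiency.* Assume (3). On the four events in (2), the pair $(X,Y)$ equals $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$. Give these events the respective weights

$$
z,\qquad x-z,\qquad y-z,\qquad 1-x-y+z. \tag{5}
$$

The weights are nonnegative by (3), and their sum is 1. The weighted averages of $X$, $Y$ and $XY$ are $x$, $y$ and $z$. As $z=x\mu$, each gain in (1) has average zero.

Let $J\subseteq\{1,2,3,4\}$ be nonempty and let $G=\sum_{i\in J}s_iG_i$. If $J\ne\{4\}$, the disjunction of the conditioning events contains $H$ or $K$, and hence all four events in (2). The values of $G$ on these events have average zero, so they are neither all positive nor all negative. If $J=\{4\}$, then $L$ contains $AHBK$ and $AH\bar BK$, where $G_4$ takes the values $1-\mu\ge0$ and $-\mu\le0$. Again the values of $G$ are neither all positive nor all negative. $\square$

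For $x>0$, the conditions $z=x\mu$ and $\mu\in[0,1]$ say that $\mu=z/x$ and $0\le z\le x$. For $x=0$ they give $z=0$, and the last two inequalities in (3) hold automatically. So (3) describes exactly the set $\Pi'\cup\Pi''$ of [11, Theorem 3], where

$$
\begin{aligned}
\Pi'&=\{(x,y,z,z/x):\ 0<x\le1,\ 0\le y\le 1,\ \max\{x+y-1,0\}\le z\le\min\{x,y\}\},\\
\Pi''&=\{(0,y,0,\mu):\ y,\mu\in[0,1]\}.
\end{aligned}
$$

**Remark 1.** Several ingredients of the proof have earlier sources.

- The weights (5) are the barycentric coordinates of $(x,y,z)$ in the tetrahedron used for the conjunction in [4]; see also [5, Section 5].
- On $D$, the products $(1-X)Y$ and $(1-X)(1-Y)$ are two of the *conditional constituents* of [6]. Inequalities between previsions are derived from pointwise inequalities on $D$ in [5].
- The first identity in (4) is the linearity argument behind the product formula [3, 4], written in terms of gains.
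- The single bet on the iterated conditional occurs in [11] for $x=0$.
- Excluding a Dutch book by an average is de Finetti's classical argument [2].

The simplification lies in using the factorized gain $G_4$ for every $x$, and in applying the weights (5) to all four bets at once. Only $J=\{4\}$ then remains, and it never matters whether $L$ has positive weight.

**Remark 2.** Let $x>0$, and replace $L$ by any event $L'\supseteq L$, so that the fourth gain is $L'(W-\mu)$. Theorem 1 remains true.

Indeed, (1) still holds on $D$. Hence the proof of sufficiency is unchanged, as are the last two identities in (4) and their consequences. The first identity in (4) also holds on $L'\bar D$, where $G_1=G_3=0$ and $W-\mu=z-x\mu$. Thus coherence again gives $z=x\mu$. Finally, on $D$ we have $G_3=XY-z$ and $G_1-G_3=X(1-Y)-(x-z)$. These gains force $0\le z\le x$, and so $\mu=z/x\in[0,1]$.

We now turn to the propagation rule. As in [11], $\mu$ is a *coherent extension* of $(x,y)$ if $(x,y,z,\mu)$ is coherent for some value $z$ of the prevision of the conjunction, which enters Definition 3.

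**Theorem 2.** *Let $A,B,H,K$ satisfy (2), and let $(x,y)\in[0,1]^2$ be an assessment on $\{A|H,B|K\}$. The prevision $\mu$ of $(B|K)|(A|H)$ is a coherent extension of $(x,y)$ if and only if*

$$
\max\left\{0,\frac{x+y-1}{x}\right\}\le\mu\le\min\left\{1,\frac yx\right\}\quad\text{when }x>0,
$$

*and $0\le\mu\le1$ when $x=0$.*

*Proof.* Eliminating $z$ from (3) leaves $0\le\mu\le1$ and $x+y-1\le x\mu\le y$. For $x>0$, divide the last two inequalities by $x$. For $x=0$, they hold for every $\mu$. $\square$

**Remark 3.** The same bounds result if only the three bets on $A|H$, $B|K$ and $W$ (conditional on $L$) are offered. Sufficiency passes to subfamilies. For necessity, the single bet again gives $\mu\in[0,1]$. Define $z=x\mu$. Then $G_3=\mu G_1+G_4$ on $D$, so the last two gains in (4) are combinations of these three bets, whose conditioning events still have disjunction $D$.

**Remark 4.** Under (2), the assessment $(1,1,1,1)$ is coherent. Moreover, by (3), $x=y=1$ implies $z=1$, and $z=1$ implies $\mu=1$. In the terminology of [11], both one-premise and two-premise centering are *p-valid*.

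### 4.2. The case of logical dependencies

If $H=K=\Omega$ and $A,B$ are logically independent, then (2) holds and $\mathcal F=\{A,B,AB,B|A\}$. Thus Theorems 1 and 2 also contain Theorems 5 and 6 of [11]. The next result, which is not needed above, shows that the hypothesis of Theorem 1 cannot be weakened.

**Theorem 3.** *Let $AH\neq\emptyset$ and $K\ne\emptyset$. The set of coherent assessments on $\mathcal F$ is given by (3) if and only if (2) holds.*

*Proof.* One direction is Theorem 1. For the other, take $x=y=\frac12$ and put $U=2X-1$ and $V=2Y-1$. These quantities take values in $\{-1,0,1\}$, and the events in (2) are the events $(U,V)=(a,b)$ with $a,b\in\{-1,1\}$.

Suppose that $(U,V)=(a,b)$ is impossible for one such pair. Set $z=(1+ab)/4$ and $\mu=2z$, so that (3) holds. On $D$ we have $U=2G_1$ and $UV-ab=4G_3-2G_1-2G_2$. Therefore

$$
G=-2ab\,(UV-ab)-aU=2(1-ab\,UV)-aU
$$

is a linear combination of $G_1,G_2,G_3$ on $D$. Where $ab\,UV\le0$, we have $G\ge1$. Where $ab\,UV=1$, the pair $(U,V)$ must be $(-a,-b)$, and so $G=1$. Thus $G$ is positive throughout $D$, and the assessment is not coherent. $\square$

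## 5. Conclusions

We have obtained the coherent assessments on the elements of centering, and the bounds on the conclusion of two-premise centering, from the definition of coherence and the four gains (1). The product formula and the Fréchet–Hoeffding inequalities arise within the proof. One argument covers antecedents of zero and of positive probability, and both conditional and unconditional premises. Its only logical assumption is (2), which is exactly the condition under which the coherent assessments are those described in [11].
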